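# Warm-Started Low-Rank Gradient Compression for Distributed Learning with the Guarantees of an Exact SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy low-rank compression is valued because it transmits the dominant directions of the gradient. Yet the known rates of its communication-efficient implementations lose a polynomial in $m/r$, the ratio of width to rank, just as random projection does. We prove that one warm-started power iteration per step, as used in PowerSGD, attains the error-buffer guarantee of an exact truncated SVD up to a polylogarithmic factor, in an amortized sense and without a spectral gap. At every rank, it suffices to redraw the warm start once every $\mathcal O(\log n)$ iterations, which costs no communication. At rank one, no restart is needed if the gradients carry Gaussian noise, whose level enters only logarithmically. These conditions matter: we prove polynomial losses for cold start and, through a stable trap, for rank two without restarts. With momentum SGD, we obtain linear speedup in the number of nodes. For spectrally smooth objectives whose gradients have small nuclear norm, the entire rate depends only logarithmically on the dimensions.

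## I. Introduction

Training a large model on many nodes requires a gradient exchange at every iteration, and this exchange often determines the running time. Following Chen, He, Li, Jia and Yuan [1], we consider $N$ nodes and a matrix variable:

$$\min_{X\in\mathbb R^{m\times n}}\ f(X):=\frac1N\sum_{i=1}^N\Big[f_i(X):=\mathbb E_{\xi\sim\mathcal D_i}F_i(X;\xi)\Big],\qquad m\le n. \tag{1}$$

Node $i$ samples from its own distribution $\mathcal D_i$. No similarity between these distributions is assumed.

### A. Low-Rank Communication Compression

A low-rank compressor projects the transmitted matrix onto an $r$-dimensional subspace. Random compressors choose the subspace without looking at the gradient. Greedy compressors aim at its leading singular directions.

The ideal greedy compressor is the truncated SVD of the global matrix, but forming that matrix takes full communication. GreedyLore [1] forms it periodically and selects columns of the resulting basis in between. PowerSGD [2] never forms it. It runs one power iteration per step, started from the subspace of the previous step. Vogels et al. observed that this warm start gives the test accuracy of the exact SVD, while a cold start falls short [2, Table 2].

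### B. Limitations in Existing Literature

Existing theory does not explain this observation. Xie, Chen and Yuan [3] showed that PowerSGD can fail to converge, and repaired it with a periodic SVD. Their analysis and that of [1] rest on the contraction factor $\delta=r/m$. A random projection has the same factor, so neither analysis shows a benefit from greediness or from the warm start.

> **(Question)** Is one warm-started power iteration per step provably as good as an exact SVD? Can it remove the polynomial dependence on $m/r$ when the gradient has low-rank structure?

### C. Main Challenges

**C1. No subspace to track.** Error feedback deletes the direction just found. If no new gradient arrives, the next subspace is orthogonal to the current one.

**C2. Feedback.** The matrices being multiplied depend on the earlier subspaces, through both the error buffer and the model. This dependence could cancel the small component that power iteration has to amplify.

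**C3. Interaction between columns.** For $r\ge2$, orthogonalization can be arbitrarily ill-conditioned. One column can then magnify a perturbation that disturbs the others.

### D. Contributions

We measure a compressor by a *greedy factor* $K$ (Definition 2). The exact SVD has $K=1$.

- **Every rank.** PowerSGD with a Gaussian restart every $\lceil2+\log n\rceil$ iterations has $K=\mathcal O(\log^4n)$ (Theorem 1). This requires no spectral gap and no gradient noise.
- **Rank one.** Without restarts, $K$ is polylogarithmic in the horizon and the inverse noise level (Theorem 2).
- **Separations.** Theorem 2 is false at rank two (Theorem 3). Cold start and random projection lose polynomial factors, as does GreedyLore at comparable communication (Proposition 1).
- **Convergence.** With momentum SGD, we prove a linear-speedup rate with no explicit dependence on $m$ or $n$ other than through $K$ (Theorem 4).

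**Table I.** Worst-case greedy factors. Here $\tau$ is the refresh period, $T$ the horizon, $\Gamma$ the gradient scale and $\nu$ the noise level.

| Compressor | Communication per iteration | Greedy factor $K$ |
|---|---|---|
| Exact truncated SVD | $mn$ | $1$ |
| Random projection | $nr$ | $\Omega(m/r)$ |
| GreedyLore [1] | $nr+m+mn/\tau$ | $\Omega(\min\{\tau,m/r\})$ |
| PowerSGD, cold start | $(m+n)r$ | $\Omega(\sqrt{m/r})$ |
| PowerSGD, no restart, $r=2$ | $2(m+n)$ | $(T\Gamma/\nu)^{\Omega(1)}$ |
| **PowerSGD, no restart, $r=1$** | $m+n$ | $\mathcal O(\log^4(T\Gamma/\nu))$ |
| **PowerSGD, $\tau=\lceil2+\log n\rceil$, any $r$** | $(m+n)r$ | $\mathcal O(\log^4n)$ |

## II. Related Works

### A. Communication Compression

Error feedback originates in [4]. Its analysis for contractive compressors [5]–[7] uses the virtual iterates that we also use. Lower bounds for that class of compressors appear in [8].

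Some results avoid the contraction factor by other means. Flynn et al. [9] analyze random linear compression through the trace of a smoothness matrix. Moayedikia [10] bounds the buffer of a compressed-momentum scheme without dimension factors. That scheme uses an exact projection and a decaying buffer, and its rate has an additive floor.

### B. Low-Rank Gradient Compression

ATOMO [11] samples singular directions of the local gradients. GaLore [12] refreshes its subspace by a periodic SVD. It can fail under noise, which led to the random projections of GoLore [13]. LDAdam [14] uses power iteration but assumes that the resulting projection is contractive.

The closest work is [3]. It proves a rate with compression term of order $(\tau/(\delta T))^{2/3}$, and remarks that its periodic SVD can be replaced by a random projection. Periodic randomization is therefore not our idea. Our contribution is the analysis of the warm-started steps in between.

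Gap-free analyses of power iteration concern a fixed matrix [15], [16]. The noisy power method [17] requires perturbations that are small relative to the initial overlap with the leading subspace, which fails here. Our comparison of two runs is inspired by the thin stuck region argument of Jin et al. [18] for saddle points. Theorem 2 is a smoothed analysis in the sense of [19]. Smoothness in the spectral norm was used for neural networks in [20].

## III. Preliminary

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $i$-th largest singular value is $\sigma_i(\cdot)$, and $W^+$ is the pseudoinverse. Logarithms are natural. The letters $c,C$ denote positive absolute constants.

**Error feedback.** Given inputs $G_t$ and orthogonal projectors $\Pi_t$, set $E_0=0$ and

$$M_t=E_{t-1}+G_t,\qquad \hat G_t=\Pi_tM_t,\qquad E_t=M_t-\hat G_t. \tag{2}$$

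For every choice of projectors,

$$\|M_t\|_F^2=\|E_t\|_F^2+\|\hat G_t\|_F^2,\qquad \max\{\|E_t\|,\|\hat G_t\|\}\le\|E_{t-1}\|+\|G_t\|. \tag{3}$$

The inequality also holds in the Frobenius norm.

**MSGD optimizer.** With $V_0=0$, momentum $\beta\in[0,1)$ and learning rate $\gamma$, the update is

$$V_t=\beta V_{t-1}+(1-\beta)\hat G_t,\qquad X_{t+1}=X_t-\gamma V_t. \tag{4}$$

**Inputs with feedback.** The following model describes how gradients depend on earlier transmissions.

**Definition 1.** The inputs have *gain* $\ell$ and *noise level* $\nu\ge0$ if

$$G_t=g_t(\hat G_1,\dots,\hat G_{t-1};\omega)+\nu\,\Xi_t,$$

where the measurable maps $g_t$ satisfy

$$\|g_t(H_1,\dots,H_{t-1};\omega)-g_t(H_1',\dots,H_{t-1}';\omega)\|_F\le\ell\sum_{j<t}\|H_j-H_j'\|_F .$$

The matrices $\Xi_t$ are standard Gaussian. They, the random element $\omega$ and the randomness of the compressor are mutually independent.

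Under (4), $X_t=X_1-\gamma\sum_{j<t}(1-\beta^{t-j})\hat G_j$. Hence stochastic gradients that are $L_\star$-Lipschitz in the Frobenius norm have gain $\gamma L_\star$, with $\omega$ the collection of all samples.

## IV. Basic Warm-Start Compression Framework

Let $\mathrm{orth}(Y)$ be an orthonormal basis of the range of $Y$, padded with zero columns if $Y$ is rank deficient.

> **Algorithm 1: PowerSGD [2] with restart period $\tau\in\{1,2,\dots,\infty\}$**
>
> **Input:** rank $r\le m$, weight $X_1$, standard Gaussian $Q_0\in\mathbb R^{n\times r}$, buffers $E_0^{(i)}=0$.
>
> For $t=1,\dots,T$, on node $i$:
> 1. $M_t^{(i)}\gets E_{t-1}^{(i)}+\nabla F_i(X_t;\xi_t^{(i)})$.
> 2. $P_t\gets\mathrm{orth}\big(\frac1N\sum_iM_t^{(i)}Q_{t-1}\big)$. (All-Reduce)
> 3. $Q_t\gets\frac1N\sum_i(M_t^{(i)})^\top P_t$. (All-Reduce)
> 4. $\hat G_t\gets P_tQ_t^\top$ and $E_t^{(i)}\gets(I-P_tP_t^\top)M_t^{(i)}$.
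> 5. Update $X_{t+1}$ by (4).
> 6. If $\tau$ divides $t$, replace $Q_t$ by a fresh standard Gaussian matrix drawn from a shared seed.

The choice $\tau=\infty$ is the original PowerSGD compressor, and $\tau=1$ is cold start. By linearity, the node averages satisfy (2) with $\Pi_t=P_tP_t^\top$. We work with these averages from now on.

## V. Amortized Greedy Compression

### A. The greedy factor

The truncated SVD satisfies $\|E_t\|^2=\sigma_{r+1}(M_t)^2\le\|\hat G_t\|_F^2/r$. No direction left behind is stronger than the average direction sent. We ask for this inequality on average over time, with an allowance for the newest input.

**Definition 2.** A compressor is *$K$-greedy* on a given input process and horizon $T$ if

$$\sum_{t=1}^T\mathbb E\|E_t\|^2\le K\sum_{t=1}^T\mathbb E\chi_t,\qquad \chi_t:=\frac1r\|\hat G_t\|_F^2+\|G_t\|^2. \tag{5}$$

This is the only property of the projectors that our convergence proof uses.

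### B. Existing compressors lose a polynomial factor

**Proposition 1.** Let $m=n$ and $m/r\ge C$. There are deterministic inputs and horizons on which (5) forces

1. $K\ge c\,m/r$ for independent uniformly random projectors of rank $r$;
2. $K\ge c\min\{\tau,m/r\}$ for GreedyLore with period $\tau\ge2$;
3. $K\ge c\sqrt{m/r}$ for Algorithm 1 with $\tau=1$.

*Proof.* All unspecified inputs are zero.

(1) Take $G_1=e_1e_1^\top$ and $T=\lceil m/r\rceil$. Then $\mathbb E\|E_t\|^2=(1-r/m)^t$, while $\sum_t\chi_t\le2$ by (3).

(2) Let $G_1$ be diagonal with distinct positive entries and $\|G_1\|_F\le1$. GreedyLore sends it in full, and then sends $r$ rows per step until its next SVD. Take $G_2=m^{-1/2}\mathbf 1e_1^\top$. Then $\|E_t\|^2\ge1/2$ for $2\le t\le\min\{\tau,m/(2r)\}$, while $\sum_t\chi_t\le4$.

(3) Take $G_1=\mathrm{diag}(\Lambda,1,\dots,1)$ with $\Lambda^2=T=\lfloor c\sqrt{m/r}\rfloor$. Put $x_t=(I-\Pi_t)\cdots(I-\Pi_1)e_1$. Then

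$$\|E_t\|\ge\Lambda\|x_t\|,\qquad \|x_t\|^2=1-\sum_{j\le t}\|\Pi_jx_{j-1}\|^2,\qquad \|\hat G_t\|_F^2\le r+\Lambda^2\|\Pi_tx_{t-1}\|^2 .$$

Hence $\sum_t\chi_t\le3T$.

The matrix $M_t-G_1$ has rank at most $Tr\le m/2$, so $\sigma_{\lceil m/2\rceil}(M_t)\ge1$. Let $Z$ be the Gaussian start of step $t$. By fact (F3) in Appendix A, $\sigma_r(M_tZ)\ge\sqrt m/4$ except with probability $e^{-m/50}$. Since $\|\Pi_tx\|\le\|Z^\top M_t^\top x\|/\sigma_r(M_tZ)$, we get $\mathbb E\|\Pi_tx_{t-1}\|^2\le C\Lambda^2r/m$. For small $c$, this gives $\mathbb E\|x_t\|^2\ge1/2$ for all $t\le T$. Thus $K\ge T/6$. ∎

### C. Warm start recovers the SVD guarantee

> **Theorem 1 (Every rank).** Let $2+\log n\le\tau<\infty$. For every rank $r$, every horizon, and all inputs with gain $\ell\le1/\tau$ and noise level $\nu\ge0$, Algorithm 1 is $K$-greedy with $K=C\tau^4$.

> **Theorem 2 (Rank one without restarts).** Let $r=1$ and $\tau=\infty$. Suppose the inputs have noise level $\nu>0$ and satisfy $\mathbb E\|G_t\|^4\le\Gamma^4$ for $t\le T$. Put $k=\lceil\log(2T\Gamma/\nu)\rceil$. If the gain is at most $1/k$, then Algorithm 1 is $K$-greedy with $K=Ck^4$.

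Both proofs start from one observation. Suppose that, for a while, the algorithm receives and sends little compared with $\|E_t\|$. A single run need not resemble power iteration. However, the *difference of two such runs* does, as long as their bases are well conditioned (Lemma 1).

At rank one, conditioning is automatic. Two such runs must then start exponentially close along the leading direction, so noise makes them unlikely. At higher rank, the rotational symmetry of the Gaussian restart keeps the basis well conditioned until the leading directions have been found.

Without restarts, ill-conditioning is a real obstruction.

> **Theorem 3 (A stable trap at rank two).** There is an absolute constant $C$ such that the following holds for every sufficiently large integer $\Lambda$. There are $6\times6$ inputs with gain at most $C/\Lambda$, noise level $\nu=\Lambda^{-C}$ and $\mathbb E\|G_t\|^4\le(C\Lambda)^4$ on which Algorithm 1, with $r=2$, $\tau=\infty$ and $T=\Lambda^2$, satisfies (5) only if $K\ge\Lambda^2/C$.

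For these parameters, the bound of Theorem 2 would be $\mathcal O(\log^4\Lambda)$. Theorems 1 and 2 are proved in Appendices A and B, and Theorem 3 in Appendix C.

### D. Analysis of Communication Efficiency

Every iteration of Algorithm 1 uses two All-Reduce operations of total size $(m+n)r$. A restart adds no communication. No full matrix is ever aggregated, and no SVD is computed. By Proposition 1, GreedyLore can have a polylogarithmic greedy factor on square matrices only if it sends $mn/\mathrm{polylog}(n)$ numbers per iteration.

## VI. Convergence Analysis

**Assumption 1.** The function $f$ is lower bounded and $L$-smooth in the Frobenius norm. For some $L_\star\ge L$ and all $X,Y,i,\xi$,

$$\|\nabla f(X)-\nabla f(Y)\|_F\le L_\star\|X-Y\|,\qquad \|\nabla F_i(X;\xi)-\nabla F_i(Y;\xi)\|_F\le L_\star\|X-Y\|_F .$$

**Assumption 2.** Samples are independent across nodes and iterations. The stochastic gradient of node $i$ has mean $\nabla f_i(X)$ and variance at most $\sigma^2$ in the Frobenius norm.

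**Assumption 3.** For some $\kappa,B\ge0$ and all $X$, $\ \|\nabla f(X)\|_*^2\le\kappa\|\nabla f(X)\|_F^2+B^2$.

Assumption 3 always holds with $(\kappa,B)=(m,0)$. It holds with $B=0$ if $\nabla f$ has rank at most $\kappa$. It places no restriction on the rank of the noise or of the local gradients.

> **Theorem 4 (Convergence with MSGD).** Let Assumptions 1–3 hold, and run Algorithm 1 in either of the following settings.
>
> (a) The rank is arbitrary, $\tau=\lceil2+\log n\rceil$, and $K=C\tau^4$.
>
> (b) The rank is one and $\tau=\infty$. Each node's gradient carries additional independent $\mathcal N(0,N\nu^2)$ entries, with $\nu>0$, whose variance is counted in $\sigma^2$. Also $\mathbb E\|G_t\|^4\le\Gamma^4$, and $K=C\lceil\log(2T\Gamma/\nu)\rceil^4$.
>
> Put $\Delta_0=f(X_1)-\inf f$ and
> $$\tilde L=\frac{L_\star}{1-\beta},\qquad \rho^2=K+\frac{K^2\kappa}{r^2},\qquad b^2=\frac{K\sigma^2}N+\frac{K^2B^2}{r^2}.$$
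> If $\gamma\le1/(10\rho\tilde L)$, then
> $$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_F^2\le\frac{4\Delta_0}{\gamma T}+\frac{2\gamma L\sigma^2}N+40\gamma^2\tilde L^2b^2. \tag{6}$$
> For $\gamma^{-1}=10\rho\tilde L+\sqrt{L\sigma^2T/(N\Delta_0)}+(\tilde L^2b^2T/\Delta_0)^{1/3}$, the right-hand side is
> $$\mathcal O\left(\sqrt{\frac{L\Delta_0\sigma^2}{NT}}+\Big(\frac{\tilde L\Delta_0\,b}{T}\Big)^{2/3}+\frac{\rho\tilde L\Delta_0}T\right). \tag{7}$$
> The exact truncated SVD satisfies the same bounds with $K=1$.

In the following remarks we consider setting (a) with $\beta$ fixed.

**Remark 1 (Low-rank gradients).** If $B=0$ and $r\ge\sqrt\kappa$, then by Young's inequality (7) is

$$\mathcal O\left(\sqrt{\frac{L_\star\Delta_0\sigma^2}{NT}}+\frac{L_\star\Delta_0\log^4n}T\right).$$

This is the rate of uncompressed parallel SGD with smoothness $L_\star$, apart from the logarithm in the lower-order term.

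**Remark 2 (A linear layer).** Let $F_i(X;\xi)=\phi_\xi(Xa_\xi)$, where $\|a_\xi\|\le1$ and $\phi_\xi$ is nonnegative, $L$-smooth and $B$-Lipschitz. Then $\nabla F_i=\nabla\phi_\xi(Xa_\xi)a_\xi^\top$. The assumptions hold with $L_\star=L$, $\kappa=0$ and $\sigma=B$, even though $\nabla f$ may have full rank. The width therefore enters (7) only through $\log n$, at every compression rank.

**Remark 3 (Separation from random projection).** Take $f(X)=\frac12\|Xe_1-e_1\|^2$ with exact gradients and $X_1=0$. Then (7) is $\mathcal O(\log^4n/T)$. With uniformly random projectors in (2), the vector $X_te_1$ lies in a random subspace of dimension at most $tr$. Hence $\mathbb E\|\nabla f(X_t)\|_F^2\ge1-tr/m$ for every learning rate.

**Remark 4 (No structure).** If each $F_i(\cdot;\xi)$ is $L$-smooth, one can always take $L_\star=\sqrt mL$, $\kappa=m$ and $B=0$. For $r\le\sqrt m$ and $\delta=r/m$, the last two terms of (7) are then at most $(L\Delta_0\sigma/(\delta\sqrt NT))^{2/3}+L\Delta_0/(\delta T)$, up to logarithms. Unlike [1] and [3], this needs no bound on the gradient. It does need smoothness of the sample losses, which those papers do not assume.

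## VII. Conclusion

One warm-started power iteration per step has the amortized buffer guarantee of an exact SVD, up to a polylogarithmic factor. This holds at every rank with periodic Gaussian restarts, and at rank one under very small noise. Restarting at every step loses a polynomial factor, and so does never restarting at rank two.

The results concern a single matrix variable, as in (1), and do not cover several coupled layers compressed separately. The rate is proved for MSGD and not for Adam. We have not optimized the constants or the exponent 4. Theorem 3 concerns inputs in the sense of Definition 1, and we do not know whether a fixed objective with independent samples can produce the same trap.

## Appendix A. Proofs for the Main Theorems

We use three standard facts. Lipschitz constants of matrix maps refer to the Frobenius norm.

- **(F1)** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [21].
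- **(F2)** If $\varphi$ is real and 1-Lipschitz and $Z$ is standard Gaussian, then $\mathrm{Var}\,\varphi(Z)\le1$ and $\mathbb P(|\varphi(Z)-\mathbb E\varphi(Z)|>x)\le2e^{-x^2/2}$ [22].
- **(F3)** If $Z$ is a $p\times q$ standard Gaussian matrix with $p\ge q$, then $\mathbb P(\sigma_q(Z)<\sqrt p-\sqrt q-x)\le e^{-x^2/2}$ [23].

**Notations.** A *window* consists of $k$ consecutive iterations with no restart between them. We relabel them $1,\dots,k$ and write $A$ for the buffer at the start. If $A\ne0$, we divide all inputs, outputs and buffers by $\|A\|$. This preserves the projectors and the gain, so we may assume $\|A\|=1$.

Let $W_0\in\mathbb R^{n\times r}$ have the same range as the incoming matrix $Q$, and define

$$W_{2t-1}=M_tW_{2t-2},\qquad W_{2t}=M_t^\top W_{2t-1}.$$

By induction, $\Pi_t$ is the projector onto the range of $W_{2t-1}$. Therefore

$$W_{2t-1}=\hat G_tW_{2t-2},\qquad W_{2t}=\hat G_t^\top W_{2t-1},\qquad \hat G_t^\top=W_{2t}W_{2t-1}^+. \tag{A1}$$

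Also,

$$M_t-A=\sum_{i\le t}G_i-\sum_{i<t}\hat G_i. \tag{A2}$$

Let $A_j=A$ for odd $j$ and $A_j=A^\top$ for even $j$. Put $R_1=I$ and $R_j=A_j\cdots A_2$.

Given $\zeta\in(0,1]$, set $\varepsilon=\zeta/(200k)$. A run is *calm up to $t$* if

- $\|M_i-A\|\le\varepsilon$ for all $i\le t$, and
- $\|\hat G_i\|\le\varepsilon$ and $0<\sigma_1(W_{2i-1})\le3\sigma_r(W_{2i-1})$ for all $i<t$.

The following lemmas are proved in Appendix B.

**Lemma 1 (Two runs).** Let $\ell\le1/k$. Consider two runs of a window with the same history, the same $\omega$ and the same $\Xi_2,\dots,\Xi_k$. They may differ in $W_0$ and $\Xi_1$. Mark the second run by primes and put $D_j=W_j-W_j'$. Suppose that both runs are calm up to $t\le k$, and that $\|G_1-G_1'\|_F\|W_1'\|\le\varepsilon\|D_1\|_F$. Then

$$\|D_j-R_jD_1\|_F\le\zeta\|D_1\|_F\qquad(1\le j\le2t).$$

Call $H:\mathbb R^{n\times r}\to\mathbb R^{p\times r}$ *equivariant* if $H(ZO)=H(Z)O$ for every orthogonal $r\times r$ matrix $O$.

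**Lemma 2 (Equivariant concentration).** Let $H$ be equivariant and $\lambda$-Lipschitz. Let $Z$ be standard Gaussian and $s=\mathbb E\|H(Z)e_1\|$. Then $s\le\lambda\sqrt{\min\{n,p\}}$. For each $x>0$, with probability at least $1-2\cdot21^re^{-x^2/2}$,

$$\big|\,\|H(Z)y\|-s\,\big|\le s/9+2\lambda x\qquad\text{for all unit }y\in\mathbb R^r .$$

**Lemma 3 (One period).** Under the hypotheses of Theorem 1, consider the $\tau$ iterations that follow a Gaussian start $Z$. Let $\Lambda$ and $\Lambda^+$ be the spectral norms of the buffer before and after them. Condition on all randomness except $Z$. With probability at least $1/2$, at least one of the following holds:

$$\text{(a)}\ \ \sum_{t\text{ in the period}}\chi_t\ge\frac{c\Lambda^2}{\tau^3},\qquad\qquad\text{(b)}\ \ \Lambda^+\le\Big(1-\frac c\tau\Big)\Lambda .$$

### Proof of Theorem 1

We may assume that the right-hand side of (5) is finite. By (3), all expectations below are then finite.

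Let $\Lambda_e=\|E_{e\tau}\|$. Let $S_e$ and $\mathcal X_e$ be the sums of $\|G_t\|$ and of $\chi_t$ over $e\tau<t\le(e+1)\tau$. Then $S_e^2\le\tau\mathcal X_e$ and $\Lambda_{e+1}\le\Lambda_e+S_e$.

The quantity $(\Lambda_e+S_e)^2-\Lambda_{e+1}^2$ is thus nonnegative, and in case (b) it is at least $c\Lambda_e^2/\tau$. Lemma 3 gives

$$\frac12\mathbb E\Lambda_e^2\le\frac{\tau^3}c\,\mathbb E\mathcal X_e+\frac\tau c\,\mathbb E\big[\Lambda_e^2-\Lambda_{e+1}^2+2\Lambda_eS_e+S_e^2\big].$$

Use $(2\tau/c)\Lambda_eS_e\le\Lambda_e^2/4+4\tau^2S_e^2/c^2$, and sum over the periods contained in $[1,T]$. Since $\Lambda_0=0$, the telescoping terms have a nonpositive sum. Hence

$$\sum_e\mathbb E\Lambda_e^2\le C\tau^3\sum_{t\le T}\mathbb E\chi_t .$$

Assign each $t\le T$ to its own period if that period is complete. Otherwise assign it to the preceding period, or to $e=0$ if there is none. By (3),

$$\|E_t\|^2\le2\Lambda_e^2+4\tau\sum_{e\tau<j\le t}\|G_j\|^2 .$$

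Each $\Lambda_e$ and each $G_j$ appears for at most $2\tau$ values of $t$. Summing gives (5) with $K=C\tau^4$. ∎

### Proof of Theorem 2

Almost surely $M_tQ_{t-1}\ne0$ and $Q_t\ne0$ for all $t$. Indeed, if $Q_{t-1}\ne0$, then $M_tQ_{t-1}$ has a conditional density, and $|Q_{t-1}^\top Q_t|=\|M_tQ_{t-1}\|$.

Fix $0\le t_0\le T-k$. Condition on $\omega$, on $Q_0$ and on every $\Xi_t$ with $t\ne t_0+1$. This fixes $\Lambda=\|E_{t_0}\|$, a leading left singular vector $u$ of $E_{t_0}$, and $q=Q_{t_0}/\|Q_{t_0}\|$. Suppose that

$$0<\Lambda\le\Lambda_{\max}:=T^2\Gamma^2/\nu .$$

Write $\Xi_{t_0+1}=\theta uq^\top+\Xi^\perp$, where $\theta\sim\mathcal N(0,1)$ is independent of $\Xi^\perp$. Condition on $\Xi^\perp$ as well.

Consider the window of length $k$ after $t_0$, with $W_0=q$ and $\zeta=1/2$. Call $\theta$ *quiet* if all $W_j$ are nonzero and, after normalization,

$$\sum_{t=1}^k\big(\|G_t\|+\|\hat G_t\|\big)\le\varepsilon .$$

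By (A2), a quiet run is calm up to $k$. By (A1), it satisfies $\|W_j\|\le\varepsilon^j$.

Let $\theta,\theta'$ be quiet and put $d=\nu|\theta-\theta'|/\Lambda$. Then $D_1=\pm du$, $\|G_1-G_1'\|_F=d$ and $\|W_1'\|\le\varepsilon$, so Lemma 1 applies. Since $\|R_{2k}u\|=1$, it yields

$$d/2\le\|D_{2k}\|\le2\varepsilon^{2k}.$$

The quiet set therefore has diameter at most $4\varepsilon^{2k}\Lambda/\nu\le4e^{-2k}T^2\Gamma^2/\nu^2\le1$. Its Gaussian measure is at most $1/2$.

For almost every other $\theta$, Cauchy–Schwarz shows that the unnormalized $\chi_t$ sum to at least $\varepsilon^2\Lambda^2/(2k)$ over the window.

It remains to treat large $\Lambda$. By (3) and Minkowski's inequality, $\mathbb E\Lambda^4\le(T\Gamma)^4$. Hence $\mathbb E[\Lambda^2\mathbf 1_{\Lambda>\Lambda_{\max}}]\le(T\Gamma)^4/\Lambda_{\max}^2=\nu^2$. Also $\nu^2\le\mathbb E\|G_{t_0+1}\|^2$, because $\Xi_{t_0+1}$ is independent of the other part of that input. Altogether,

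$$\mathbb E\|E_{t_0}\|^2\le Ck^3\sum_{t=t_0+1}^{t_0+k}\mathbb E\chi_t .$$

Summing over $t_0\le T-k$ gives the factor $Ck^4$. For each of the at most $k$ remaining indices $t$, use $\|E_t\|^2\le2\|E_{\max\{t-k,0\}}\|^2+2k\sum_{j\le T}\|G_j\|^2$. ∎

### Proof of Theorem 4

Take the constant in $K$ to be at least 1. The inputs have gain $\gamma L_\star\le1/(10\sqrt K)$, so Theorem 1 or Theorem 2 gives (5). For the exact SVD, (5) holds with $K=1$. All second moments are finite, by induction on $t$.

With all sums over $1\le t\le T$, put

$$\mathcal D=\sum\mathbb E\|\nabla f(X_t)\|_F^2,\quad \mathcal E=\sum\mathbb E\|E_t\|^2,\quad \mathcal H=\sum\mathbb E\|G_t\|_F^2,\quad \mathcal R=\sum\mathbb E\|\nabla f(X_t)\|_*^2 .$$

Then $\mathcal H\le\mathcal D+T\sigma^2/N$ and $\mathcal R\le\kappa\mathcal D+TB^2$.

*The buffer.* Telescope the identity in (3), and use unbiasedness and the duality of the spectral and nuclear norms:

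$$\sum\mathbb E\|\hat G_t\|_F^2\le2\sum\mathbb E\langle E_{t-1},\nabla f(X_t)\rangle+\mathcal H\le2\sqrt{\mathcal E\mathcal R}+\mathcal H .$$

By (5), $\mathcal E\le(2K/r)\sqrt{\mathcal E\mathcal R}+2K\mathcal H$. Young's inequality then gives

$$\mathcal E\le4K^2\mathcal R/r^2+4K\mathcal H. \tag{A3}$$

*The virtual iterates.* Let $Y_t=X_t-\gamma\big(\frac\beta{1-\beta}V_{t-1}+E_{t-1}\big)$. By (2) and (4), $Y_1=X_1$ and $Y_{t+1}=Y_t-\gamma G_t$. Convexity and (3) give

$$\sum\mathbb E\|V_t\|^2\le\sum\mathbb E\|\hat G_t\|^2\le2\mathcal E+2\mathcal H .$$

Since $4\beta^2+2(1-\beta)^2\le4$, it follows from (A3) that

$$\sum\mathbb E\|X_t-Y_t\|^2\le\frac{4\gamma^2(\mathcal E+\mathcal H)}{(1-\beta)^2}\le\frac{20\gamma^2(\rho^2\mathcal D+Tb^2)}{(1-\beta)^2}. \tag{A4}$$

*Descent.* By Assumptions 1 and 2,

$$\mathbb Ef(Y_{t+1})\le\mathbb Ef(Y_t)-\frac\gamma2\mathbb E\|\nabla f(X_t)\|_F^2+\frac{\gamma L_\star^2}2\mathbb E\|X_t-Y_t\|^2+\frac{\gamma^2L}2\mathbb E\|G_t\|_F^2 .$$

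Sum over $t$ and insert (A4):

$$\mathcal D\le\frac{2\Delta_0}\gamma+20\gamma^2\tilde L^2(\rho^2\mathcal D+Tb^2)+\gamma L\Big(\mathcal D+\frac{T\sigma^2}N\Big).$$

The coefficient of $\mathcal D$ on the right is at most $1/5+1/10<1/2$. This proves (6), and substituting $\gamma$ proves (7). ∎

## Appendix B. Proofs of the Lemmas

### Proof of Lemma 1

Put $d=\|D_1\|_F$ and

$$\mu_i=\|G_1-G_1'\|_F+2\sum_{l<i}\|\hat G_l-\hat G_l'\|_F .$$

By (A2) and $\ell k\le1$, we have $\|M_i-M_i'\|_F\le\mu_i$. For $2\le j\le2t$, put $\pi_j=\mu_{\lceil j/2\rceil}\|W_{j-1}'\|$. Subtracting the recursions of the two runs gives

$$\|D_j-A_jD_{j-1}\|_F\le\varepsilon\|D_{j-1}\|_F+\pi_j. \tag{A5}$$

We prove by induction that

$$\pi_j\le74\varepsilon d,\qquad \|D_j-R_jD_1\|_F\le100(j-1)\varepsilon d .$$

The second bound is at most $\zeta d$, so it implies the lemma and also $\|D_j\|_F\le2d$. It is trivial for $j=1$. By (A5) and $\|A_j\|=1$, it follows at $j$ from the first bound at $j$ and the second at $j-1$. So it suffices to bound $\pi_j$.

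By hypothesis, $\pi_2\le\varepsilon d$. Suppose both bounds hold up to $j=2i$, where $i<t$. Let $w=\|W_{2i-1}'\|$, so that $\mu_iw=\pi_{2i}\le d$.

The projector $\Pi_i'$ has rank $r$, and $(I-\Pi_i)W_{2i-1}'=-(I-\Pi_i)D_{2i-1}$. Hence

$$\|\Pi_i-\Pi_i'\|_F\le\sqrt2\,\|(I-\Pi_i)\Pi_i'\|_F\le\frac{\sqrt2\,\|D_{2i-1}\|_F}{\sigma_r(W_{2i-1}')}\le\frac{6\sqrt2\,d}w .$$

Since $\|M_i\|\le2$, we get $\|\hat G_i-\hat G_i'\|_F\le17d/w+\mu_i$. Thus

$$\mu_{i+1}\le3\mu_i+34d/w\le37d/w .$$

By (A1) and calmness, $\|W_{2i}'\|\le\varepsilon w$ and $\|W_{2i+1}'\|\le2\varepsilon w$. Therefore $\pi_{2i+1}\le37\varepsilon d$ and $\pi_{2i+2}\le74\varepsilon d$. ∎

### Proof of Lemma 2

For the reflection $O=I-2e_1e_1^\top$, we have $H(Z)-H(ZO)=2H(Z)e_1e_1^\top$. So $\|H(Z)e_1\|\le\lambda\|Ze_1\|$, and $s\le\lambda\sqrt n$.

Taking $O=-I$ shows that $H$ is odd. Each entry of $H(Z)$ thus has mean zero and, by (F2), variance at most $\lambda^2$. So $s\le\lambda\sqrt p$.

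For a unit vector $y$, the function $Z\mapsto\|H(Z)y\|$ is $\lambda$-Lipschitz. Its mean is $s$, by equivariance and the rotational invariance of $Z$. Take a $1/10$-net of the unit sphere with at most $21^r$ points. By (F2), with the stated probability, $|\,\|H(Z)y\|-s\,|\le\lambda x$ on the net. In that case $\|H(Z)\|\le\frac{10}9(s+\lambda x)$. The deviation at any unit vector is then at most $\lambda x+(s+\lambda x)/9$. ∎

### Proof of Lemma 3

If $\Lambda=0$, then (a) holds. Otherwise normalize, and regard the period as a window with $k=\tau$ and $W_0=Z$.

There is an absolute $c_0\in(0,1]$ such that, whenever $1\le J\le\lceil r/4\rceil$, a $J\times r$ standard Gaussian matrix has $\sigma_J\ge4c_0\sqrt r$ with probability at least $0.9$. For large $r$ this follows from (F3). In the finitely many remaining cases it follows from almost sure full rank. Set

$$\alpha=c_0/75,\qquad \zeta=\alpha^2,\qquad \varepsilon=\zeta/(200\tau).$$

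Call $Z$ *quiet* if

$$\sum_{t=1}^\tau\Big(\|G_t\|+\frac9{\sqrt r}\|\hat G_t\|_F\Big)\le\varepsilon. \tag{A6}$$

If $Z$ is not quiet, then (a) holds by Cauchy–Schwarz. We construct an event of probability at least $1/2$ on which every quiet $Z$ satisfies (b).

**Step 1: Extending the calm dynamics.** Let $\mathcal S_t$ be the set of starts whose run is calm up to $t$. Replacing $Z$ by $ZO$ replaces each $W_j$ by $W_jO$ and changes no projector. So $\mathcal S_t$ is invariant under this replacement.

For $j\in\{2t-1,2t\}$, consider the map $Z\mapsto W_j-R_jAZ$ on $\mathcal S_t$. The input $G_1$ does not depend on $Z$. For two starts in $\mathcal S_t$, we have $D_1=M_1(Z-Z')$ with $\|M_1-A\|\le\varepsilon$. By Lemma 1, the map is $3\zeta$-Lipschitz.

Extend it to a map $\bar H_j$ on the whole space by (F1), taking zero if $\mathcal S_t$ is empty. Then average over the Haar measure:

$$H_j(Z)=\int\bar H_j(ZO)O^\top\,dO,\qquad \tilde W_j(Z)=R_jAZ+H_j(Z).$$

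Both maps are equivariant. The first is $3\zeta$-Lipschitz and the second is 2-Lipschitz. On $\mathcal S_t$ we have $\tilde W_j=W_j$.

**Step 2: A stopping index.** Put $s_j=\mathbb E\|\tilde W_je_1\|$. Let $j_*$ be the first index $j$ such that either $s_j\le50\sqrt r$, or $j\ge2$ and $s_j>s_{j-1}/2$. This index does not depend on $Z$.

Lemma 2 gives $s_1\le2\sqrt n$, so $j_*\le1+\log n$. In particular, $t_*:=\lceil j_*/2\rceil\le\tau-1$.

**Step 3: The good event.** Apply Lemma 2 to $\tilde W_j$ with $x=\max\{s_j,50\sqrt r\}/12$. This gives

$$|\sigma_i(\tilde W_j)-s_j|\le\tfrac12\max\{s_j,50\sqrt r\}\qquad(i\le r,\ j\le j_*). \tag{A7}$$

Since $s_j>2^{j_*-1-j}\,50\sqrt r$ for $j<j_*$, the probability that (A7) fails is at most

$$2\cdot21^r\Big(e^{-8r}+\sum_{l\ge0}e^{-8\cdot4^lr}\Big)<0.1 .$$

Let $J$ be the smaller of $\lceil r/4\rceil$ and the number of singular values of $A$ that are at least $1-1/(4\tau)$. Let $\Sigma$ be the diagonal matrix of the leading $J$ singular values, and let $V$ hold the corresponding right singular vectors. Let $U$ hold the corresponding left singular vectors if $j_*$ is odd, and put $U=V$ if $j_*$ is even. Then

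$$U^\top\tilde W_{j_*}=\Sigma^{j_*}V^\top Z+U^\top H_{j_*}(Z),\qquad \Sigma^{j_*}\succeq\tfrac12I .$$

The first summand has $\sigma_J\ge2c_0\sqrt r$ with probability at least $0.9$. To the second, apply Lemma 2 with $p=J$, $\lambda=3\zeta$ and $x=4\sqrt r$. Its norm is at most $30\zeta\sqrt r\le c_0\sqrt r$ with probability at least $0.9$.

Hence, with probability at least $0.7$, both (A7) and

$$\sigma_J(U^\top\tilde W_{j_*})\ge c_0\sqrt r \tag{A8}$$

hold. Fix a quiet $Z$ in this event.

**Step 4: The run is calm up to $t_*$.** By (A6), it is calm up to 1. Suppose it is calm up to some $t<t_*$. For $j\le2t$ we have $j<j_*$ and $W_j=\tilde W_j$. By (A7), each such $W_j$ has rank $r$ and condition number at most 3.

By the last identity in (A1), each $\hat G_i$ with $i\le t$ has $r$ nonzero singular values, all within a factor 9 of one another. Thus $\|\hat G_i\|\le9\|\hat G_i\|_F/\sqrt r$. Now (A2) and (A6) show that the run is calm up to $t+1$.

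Consequently, $W_j=\tilde W_j$ for all $j\le j_*$.

**Step 5: The leading directions have been found.** Suppose $s_{j_*}>50\sqrt r$. Then $j_*\ge2$ and $s_{j_*}>s_{j_*-1}/2$. By (A1) and (A7),

$$\|\hat G_{t_*}\|_F\ge\|W_{j_*}\|_F/\|W_{j_*-1}\|\ge\sqrt r/6,$$

which contradicts (A6). So $s_{j_*}\le50\sqrt r$, and (A7) gives $\|W_{j_*}\|\le75\sqrt r$.

Let $\Pi$ be the projector onto the range of $W_{j_*}$. By (A8),

$$\|\Pi x\|\ge\frac{\|W_{j_*}^\top x\|}{\|W_{j_*}\|}\ge\alpha\qquad\text{for every unit }x\in\mathrm{range}(U). \tag{A9}$$

**Step 6: The buffer shrinks.** Put $\bar A=A^\top$ if $j_*$ is odd and $\bar A=A$ if it is even. In both cases, the columns of $U$ are leading right singular vectors of $\bar A$. We claim that

$$\|\bar A\Pi\|_F\le2\varepsilon\sqrt r,\qquad \|E_\tau\|\le\|\bar A(I-\Pi)\|+3\varepsilon. \tag{A10}$$

Write $t=t_*$, and recall that $\|M_t-A\|\le\varepsilon$.

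If $j_*$ is odd, then $\Pi M_t=\hat G_t$ and $(I-\Pi)M_t=E_t$. The claim follows from (A6) and (3).

If $j_*$ is even, then $E_{t+1}\Pi=0$ by (A1). Hence $M_t\Pi=(\hat G_{t+1}-G_{t+1}+\hat G_t)\Pi$, which has Frobenius norm at most $\varepsilon\sqrt r$ by (A6). Also,

$$\|E_{t+1}\|=\|E_{t+1}(I-\Pi)\|\le\|M_{t+1}(I-\Pi)\|\le\|M_t(I-\Pi)\|+\|G_{t+1}\| .$$

Since $t+1\le\tau$, the claim again follows from (A6) and (3).

By (A9), $\|\bar A\Pi\|_F^2\ge J\alpha^2/2$. Together with (A10), this forces $J<r/4$. By the definition of $J$, every singular value of $A$ after the $J$-th is therefore below $1-1/(4\tau)$.

Let $y$ be a unit vector with $\Pi y=0$. By (A9), $\|U^\top y\|^2\le\|(I-\Pi)U\|^2\le1-\alpha^2$. So

$$\|\bar Ay\|^2\le\|U^\top y\|^2+\Big(1-\frac1{4\tau}\Big)\big(1-\|U^\top y\|^2\big)\le1-\frac{\alpha^2}{4\tau}.$$

By (A10),

$$\|E_\tau\|\le1-\frac{\alpha^2}{8\tau}+3\varepsilon\le1-\frac{\alpha^2}{16\tau},$$

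which is (b). ∎

## Appendix C. Example of a Stable Trap at Rank Two

We prove Theorem 3. The notation of this appendix is local.

The buffer will hold an entry $\Lambda$ in position $(3,3)$, while the algorithm keeps serving the first two coordinates. The two columns take turns. One of them magnifies a measurement of the other's drift, so that feedback of small gain can cancel that drift.

**The reference run.** Let $\eta=\Lambda^{-4}$. A *phase* consists of steps $t,t+1,t+2$, where $t$ is a positive multiple of 3. The phases use $(p,q)=(1,2)$ and $(p,q)=(2,1)$ alternately.

At the first step of a phase, let $b_t=1$, and let $A_t$ be the $2\times2$ diagonal matrix with $(A_t)_{pp}=\eta^2$ and $(A_t)_{qq}=1$. At all other steps, let $b_t=0$ and $A_t=I_2$. Put $C_0=C_1=0\in\mathbb R^{4\times4}$, and $C_t=\mathrm{diag}(\Lambda,b_t,b_t,b_t)$ for $t\ge2$.

The reference inputs are $\bar G_t=\mathrm{diag}(A_t,\,C_t-C_{t-1})$. If the top $2\times2$ block of $Q_0$ is invertible, they produce $\hat G_t=\mathrm{diag}(A_t,0)$ and $E_t=\mathrm{diag}(0,C_t)$ for all $t$.

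**The feedback.** For $h\in\mathbb R^3$, put $\phi(h)=\Lambda(h_1-h_2)$ and $\psi(h)=\Lambda(\phi(h)-h_3)$. In the phase that starts at $t$, define

$$h=\big((\hat G_{t-1})_{q3},\ (\hat G_{t-2})_{q3},\ (\hat G_{t-1})_{3q}\big),\qquad \hat h=\eta\big((\hat G_t)_{p4},\ (\hat G_t)_{p5},\ (\hat G_t)_{p6}\big).$$

The feedback matrix is zero except for these entries:

- at step $t$, the entries $(4,p),(5,p),(6,p)$ equal $\eta h$;
- at step $t+1$, the entry $(3,q)$ equals $-\Lambda(\psi(\hat h)-\hat h_1)$, and the entry $(q,3)$ equals $\Lambda\phi(\hat h)$;
- at step $t+2$, the entry $(3,q)$ equals $\Lambda\psi(\hat h)$.

Let $G_t$ be the sum of $\bar G_t$, the noise $\nu\Xi_t$, and the projection of the feedback matrix onto the Frobenius unit ball. The gain is $\mathcal O(\eta\Lambda^3)=\mathcal O(1/\Lambda)$. The feedback vanishes on the reference run. For $\nu\le1$, the fourth moment of $\|G_t\|_F$ is $\mathcal O(\Lambda^4)$ at $t=2$ and $\mathcal O(1)$ otherwise.

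**Linearization.** Near the reference run, $P_t$ and $Q_t$ have the same ranges as $\binom{I}{Y_t}$ and $\binom{I}{Z_t}$, for small $4\times2$ matrices $Y_t$ and $Z_t$. Write

$$M_t=\begin{pmatrix}A_t+\delta A&H^\top\\ J&C_t+\delta C\end{pmatrix}.$$

To first order, $Y_tA_t=J+C_tZ_{t-1}$ and $Z_tA_t=H+C_tY_t$, and

$$\hat G_t=\begin{pmatrix}A_t+\delta A&(Z_tA_t)^\top\\ Y_tA_t&0\end{pmatrix},\qquad E_t=\begin{pmatrix}0&-(C_tY_t)^\top\\ -C_tZ_{t-1}&C_t+\delta C\end{pmatrix}. \tag{A11}$$

Let $U_t$ be the lower left block of the feedback, and let $U_t'$ be the transpose of its upper right block. After one step from any perturbed state, the noiseless linearized dynamics obey

$$Y_tA_t=C_tZ_{t-1}-C_{t-1}Z_{t-2}+U_t,\qquad Z_tA_t=C_tY_t-C_{t-1}Y_{t-1}+U_t'. \tag{A12}$$

The coefficient matrices are diagonal, so these equations hold entry by entry.

Consider a phase that starts at $t$ and is preceded by a complete phase. Let $y_s$ and $z_s$ be the $(1,q)$ entries of $Y_s$ and $Z_s$. By (A11), $h=(z_{t-1},z_{t-2},y_{t-1})$.

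Since $b_{t-1}=b_{t-2}=0$, the last three rows of $Z_{t-1}$ vanish. By (A12), the last three entries of column $p$ equal $h/\eta$, both in $Y_t$ and in $Z_tA_t$. Hence $\hat h=h$.

Equation (A12) also gives $y_t=\phi(h)$ and $z_t=\psi(h)$. Substituting the feedback of the next two steps yields

$$y_{t+1}=z_{t+1}=y_{t+2}=z_{t+2}=0 .$$

These entries remain zero during the next phase, which clears the first row of the other column in the same way. In the phase after that, $h=0$, and (A12) shows that $Y_s$ and $Z_s$ vanish entirely.

So after four phases, every initial perturbation has disappeared from the linearized dynamics, except for $\delta C$. That block stays constant and affects nothing else.

**The nonlinear run.** For $t=6j+2$, let $x_j$ collect $Z_t$ and the deviations of $E_t$, $\hat G_t$ and $\hat G_{t-1}$ from the reference run. Then $x_{j+1}=\Phi(x_j,w_j)$, where $w_j$ collects the six noise matrices $\nu\Xi_s$, and $\Phi(0,0)=0$. We have just shown that $\mathcal J=\partial_x\Phi(0,0)$ satisfies $\mathcal J^j=\mathcal J^2$ for all $j\ge2$.

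Near the origin, $\Phi$ is composed of a bounded number of sums, products and inversions of matrices. On the reference run, all these matrices, and the inverses that occur, have norm $\Lambda^{\mathcal O(1)}$. So there is an absolute constant $a$ such that $\|\mathcal J^j\|\le\Lambda^a$ for all $j$, and

$$\|\Phi(x,w)-\mathcal Jx\|\le\Lambda^a\big(\|w\|+\|x\|^2\big)\qquad\text{whenever }\|x\|+\|w\|\le\Lambda^{-a}.$$

In the same range, the deviations at the intermediate steps are at most $\Lambda^a(\|x\|+\|w\|)$.

Let $T=\Lambda^2$. Let $\mathcal G$ be the event that $\|Q_0\|_F\le\Lambda$, that $\|\Xi_t\|_F\le\Lambda$ for all $t\le T+6$, and that the top block of $Q_0$ has smallest singular value at least $\Lambda^{-20}$. Then $\mathbb P(\mathcal G^c)=\mathcal O(\Lambda^{-20})$. On $\mathcal G$, if $\nu$ is below a sufficiently large negative power of $\Lambda$, the first two steps give $\|x_0\|\le\Lambda^{\mathcal O(1)}\nu$.

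Now write

$$x_j=\mathcal J^jx_0+\sum_{i<j}\mathcal J^{j-1-i}\big(\Phi(x_i,w_i)-\mathcal Jx_i\big).$$

For a sufficiently large absolute constant $a'\ge a+1$, this gives

$$\|x_j\|\le\Lambda^{a'}\Big(\nu+\max_{i<j}\|x_i\|^2\Big)$$

up to time $T$, as long as the earlier states lie in the range above. If $\nu\le\Lambda^{-3a'}$, induction yields $\|x_j\|\le2\Lambda^{a'}\nu$ throughout. Thus, on $\mathcal G$, we have $\|\hat G_t\|_F\le3$ for all $t\le T$, and $\|E_t\|\ge\Lambda-1$ for $2\le t\le T$.

Outside $\mathcal G$, use $\|\hat G_t\|_F\le\sum_{s\le T}\|G_s\|_F$, whose fourth moment is $\mathcal O(\Lambda^8)$. By Cauchy–Schwarz, $\mathbb E[\|\hat G_t\|_F^2\mathbf 1_{\mathcal G^c}]=\mathcal O(\Lambda^{-6})$. Therefore

$$\sum_{t\le T}\mathbb E\|E_t\|^2\ge c\Lambda^4,\qquad \sum_{t\le T}\mathbb E\chi_t\le C\Lambda^2,$$

which proves Theorem 3. ∎
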